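# Stochastic Online Learning with Feedback Graphs: Competitive Finite-Time Optimality is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic online learning with a feedback graph, the optimal asymptotic regret is given by a linear program, but this rate cannot in general be matched in finite time. Marinov, Mohri and Zimmert, who discovered this gap, asked whether the best possible ratio to the asymptotic rate can be achieved efficiently. We show that it cannot, unless PSPACE = BPP. Given an undirected graph on $K$ arms and a horizon $K\le T\le K^2$, approximating the optimal ratio within a factor $K^\delta$ is PSPACE-complete, for an absolute constant $\delta>0$. A polynomial-time learner comes within this factor on all graphs if and only if PSPACE = BPP. Moreover, no efficiently evaluable expression with a fixed number of minima and maxima describes the optimal ratio, unless the polynomial hierarchy collapses.

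## 1 Introduction

A feedback graph specifies which rewards a learner sees when it plays an arm (Mannor and Shamir, 2011). For stochastic rewards, regret bounds are known in terms of clique covers (Caron et al., 2012), dominating sets (Buccapatnam et al., 2014) and independent sets (Lykouris et al., 2020). The optimal asymptotic regret is of order $c^*\log T$, where $c^*$ is the value of a covering linear program (Graves and Lai, 1997; Wu et al., 2015).

Marinov et al. (2022a) showed that this rate can be misleading in finite time. On some graphs, every algorithm has an instance on which its regret exceeds $c^*\log T+1/\Delta_{\min}$ by a factor $\tilde\Omega(K^{1/8})$. They identified two ways to define optimality in view of this. The first is a local minimax notion, which they nearly attained with an efficient algorithm. The second is to minimize the competitive ratio against the asymptotic rate, and they left open whether this can be done efficiently. They then posed the characterization of optimal finite-time regret as an open problem (Marinov et al., 2022b).

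Later work gave reasons to expect a positive answer. Kocák and Carpentier (2023) determined the minimax regret for every graph and horizon up to logarithmic factors, with a matching efficient algorithm. Wagenmaker and Foster (2023) introduced a min-max coefficient that controls the cost of learning an asymptotically optimal allocation.

Hardness is known for richer problems. Partially observed control and restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis, 1987, 1999), and interactive proofs yield PSPACE-hardness of approximation for several stochastic planning problems (Condon et al., 1997). Bandit learning can be NP-hard for suitable hypothesis classes (Brukhim et al., 2025; Kosoy and Pathak, 2026). These reductions encode the hard problem in dynamics, a prior or a class of reward functions. Here the input is only a graph and a horizon, and every mean vector is allowed.

We prove that the competitive notion of optimality is nevertheless PSPACE-complete, even with a polynomial approximation factor. The main step is a graph on which exploring cheaply amounts to finding a falsified clause of a formula with few queries. Since the means cannot be restricted, the graph itself must force every difficult instance to encode a truth assignment.

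## 2 Learning scenario

Let $G$ be a known undirected graph on $[K]$. We write $N_v$ for the neighborhood of $v$, which includes $v$, and $N(S)=\bigcup_{v\in S}N_v$. Playing $v$ reveals the rewards of $N_v$. Rewards are Gaussian with unit variance and are independent across arms and rounds.

An *instance* is any mean vector $\mu\in[0,1]^K$ with a unique optimal arm $i^*$. Let $\mu^*=\mu_{i^*}$, $\Delta_v=\mu^*-\mu_v$ and $\Delta_{\min}=\min_{v\ne i^*}\Delta_v$. The regret of an algorithm $\mathscr A$ that plays $i_1,\dots,i_T$ is $\mathsf{Reg}_{\mathscr A}(T,\mu)=\mathbb E\sum_t\Delta_{i_t}$. The asymptotic rate is governed by
$$c^*=\min_{x\ge0}\ \langle x,\Delta\rangle\quad\text{s.t.}\quad\sum_{w\in N_v}x_w\ge\frac1{\Delta_v^2}\quad\forall v\ne i^*.\tag{LP1}$$

Algorithms may be randomized and receive $G$ and $T\ge3$ as input. An algorithm is *efficient* if it runs in time polynomial in $K$ and $T$, reading polynomially many bits of each reward.

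## 3 Finite-time optimality

We study the ratio that appears in Theorem 4.1 of Marinov et al. (2022a):
$$\rho_{\mathscr A}(G,T)=\sup_\mu\frac{\mathsf{Reg}_{\mathscr A}(T,\mu)}{c^*\log T+1/\Delta_{\min}},\qquad\rho^*(G,T)=\inf_{\mathscr A}\rho_{\mathscr A}(G,T).$$

**Theorem 3.1.** *Let $\delta=10^{-5}$, and consider inputs with $K\le T\le K^2$.*

1. *Given $G$, $T$ and a rational $\rho\ge1$, it is PSPACE-complete to distinguish $\rho^*(G,T)\le\rho$ from $\rho^*(G,T)\ge K^\delta\rho$.*
2. *An efficient algorithm with $\rho_{\mathscr A}=O\big(K^\delta(1+\rho^*)\big)$ on all such inputs exists if and only if PSPACE = BPP.*

The second part is a separate claim from the first, since an algorithm could conceivably attain a ratio without being able to compute it. The first part also limits the form that a characterization can take.

**Corollary 3.2.** *Suppose that $1+\rho^*(G,T)$ is always within a factor $O(K^{\delta/3})$ of*
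$$\min_{u_1}\max_{u_2}\cdots\min_{u_j}f(G,T,u_1,\dots,u_j),$$
*where $j$ is fixed, the $u_i$ are strings of polynomial length, and $f$ is computable in polynomial time. Then PSPACE equals the polynomial hierarchy.*

Indeed, comparing such an expression with a threshold is a problem in the polynomial hierarchy. The corollary covers expressions built by a fixed number of optimizations over sets of arms, and over allocations and mean vectors of polynomial precision.

## 4 Feedback graphs from formulas

Let $\beta$ and $g$ be powers of $4$ with $g\ge Q:=\beta^{26}$. Throughout, $\beta$ is sufficiently large, and asymptotic notation refers to $\beta\to\infty$. A *$(g,\beta)$-formula* is a CNF $\Phi$ with $g$ variables and $g$ nonempty clauses of width at most $\beta$. We use the falsified-clause search problem (Lovász et al., 1995).

**Definition 4.1.** $\Phi$ is *shallow* if some decision tree of depth at most $\beta$ finds, on every assignment, a clause falsified by the values it has queried. A distribution $\mathcal D$ on assignments is *hiding* if every algorithm making at most $Q$ queries to $\sigma\sim\mathcal D$ has probability at most $1/10$ of querying a variable of a clause falsified by $\sigma$.

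Set $b=g^6/Q$ and $T=\lfloor g^{35}/\log^3g\rfloor$. A *block* consists of the following arms and edges.

- Each literal $\lambda$ has a *class* $X_\lambda$ of $b$ arms. Each variable $z$ has a *terminal* $t_z$, and $V_z=X_z\cup X_{\neg z}\cup\{t_z\}$ is a clique.
- Each clause $F$ and literal $\lambda\in F$ have a class $Y_{F,\lambda}$ of $g^6$ arms. The union $Y$ of all these classes is a clique. A terminal $t_F$ is adjacent to all of $\bigcup_\lambda Y_{F,\lambda}$.
- Every arm of $Y_{F,\lambda}$ is adjacent to every arm of $X_{\neg\lambda}$.
- The arms in the classes are called *candidates*. Each candidate is adjacent to its own *probe*.

The graph $G_\Phi$ has $g^{25}$ blocks, divided into $g^6$ *modules* of $g^{19}$ blocks each. In each module, the probes of the $X$-arms form a clique. The probes of all $Y$-arms, together with $g^{29}$ *extra probes*, form the *main clique*. Each extra probe has a pendant terminal. Finally, there are $g^{21}$ isolated terminals. Thus $g^{32}\le K\le g^{33}$ and $K\le T\le K^2$.

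The idea is as follows. If $c^*$ is small, then in most blocks every terminal has a neighbor with a small gap. These neighbors choose a value for each variable and a literal of each clause. The learner needs one such arm in $Y$, from which it can explore the block cheaply.

Searching the probes of $Y$ takes too many rounds. The learner can, however, afford to find the cheap arms of a few variables. If their values falsify a clause, one of them is adjacent to the cheap arm of that clause.

## 5 Algorithm and regret upper bound

### 5.1 Algorithm

Let $\ell=\lceil8\log(KT)\rceil$. To *scan* an arm at precision $\epsilon$ is to play it $\ell/\epsilon^2$ times. A scan gives each neighbor an interval of radius $\epsilon$ around its average reward during that scan.

Let $L_v$ be the largest lower endpoint obtained so far for $v$, and $U_v$ the smallest upper endpoint. Initially $L_v=0$ and $U_v=1$. Put $L^*=\max_vL_v$. The *price* of $v$ is $p_v=L^*-L_v$, and $v$ is *active* if $U_v\ge L^*$.

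The *groups* are the classes $X_\lambda$, the cliques $Y$ and the individual terminals. A group is active if it contains an active arm. We use four precisions:
$$\epsilon_1=g^{-2}\beta^{-2},\qquad\epsilon_2=g^{-2}\beta^{-5},\qquad\epsilon_3=g^{-2}\beta^{-12},\qquad\epsilon_4=g^{-8}\beta^{-1}.$$

**Algorithm 1.** The input is $G_\Phi$ and a tree as in Definition 4.1. The algorithm halts after $T$ rounds.

1. Scan one arm of each probe clique at precision $\epsilon_4$.
2. In each block, follow the tree. Answer a query to $z$ as follows.
   - Scan at precision $\epsilon_3$ every probe of $X_z\cup X_{\neg z}$ whose price is at most $3\epsilon_4$.
   - Let $v\in X_\lambda$ have the lowest price in $X_z\cup X_{\neg z}$. If $p_v>3\epsilon_3$, move to the next block. Otherwise scan $v$ at precision $\epsilon_2$ and answer that $\lambda$ is true.
3. In each block, for $\epsilon=1,\frac12,\dots,\epsilon_1$, take the lowest-priced $v\in Y$. If $p_v>8\epsilon$, move to the next block. Otherwise scan $v$ at precision $\epsilon$.
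4. Run a phase for each $\epsilon=1,\frac12,\dots,\epsilon_4$.
   - (a) If more than $\beta g^{29}\epsilon^2$ groups are active, draw $\ell$ of them independently and uniformly. Scan an active arm of each at precision $\epsilon_4$, and go to Step 5.
   - (b) Otherwise choose, for each active group, the lowest-priced arm adjacent to the whole group. For a group $X_\lambda$, choose instead the probes of its active arms if their total price is lower. Then scan all chosen arms at precision $\epsilon$.
5. Fix an arm maximizing $L_v$ and play it until the end.

Step 4 is successive elimination. Observing an arm through its best-looking neighbor is an idea of Caron et al. (2012).

### 5.2 Regret bound

**Theorem 5.1.** *If $\Phi$ is shallow, then on every instance on $G_\Phi$, Algorithm 1 satisfies*
$$\mathsf{Reg}(T,\mu)=O\!\left(\frac{g^6\log^2g}{\beta}\right)\left(c^*+\frac1{\Delta_{\min}}\right).$$

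The proof is in Appendix A. Step 2 finds a cheap arm of $Y$ in every block where a solution of (LP1) spends little, and the other blocks are charged to that solution. Step 4(a) deals with gaps too small to resolve within the horizon. When many groups remain active, a random one has a neighbor that is good enough to play until the end.

## 6 Regret lower bound

Given any distribution $\mathcal D$ on assignments, we define a random instance $\mu$. Independently in each block, draw $\sigma\sim\mathcal D$ and *select* the following classes:

- $X_\lambda$, for each true literal $\lambda$;
- $Y_{F,\lambda}$, for each clause $F$, where $\lambda$ is the first true literal of $F$, or its first literal if none is true.

One uniformly random arm of each selected class is *cheap*. All other candidates are *decoys*. Set $\mu^*=1/2$ and assign gaps as follows.

| Arms | Gap |
|---|---|
| one fixed extra probe | $0$ |
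| the rest of the main clique | $g^{-21}$ |
| probes of $X$-arms | $g^{-15}$ |
| cheap $Y$-arms | $g^{-8}$ |
| cheap $X$-arms | $g^{-5}$ |
| decoys | $g^{-2}$ |
| clause terminals | $g^{-3/2}$ |
| other terminals | $1/2$ |

Obtain $\mu'$ from $\mu$ by raising the mean of one uniformly random clause terminal of $G_\Phi$ to $1/2+g^{-3/2}$. Hiding a better arm in order to shift all gaps is a device of Marinov et al. (2022a). Define
$$Z(\mathscr A)=g^{-21}\,\mathbb E\,\mathsf{Reg}_{\mathscr A}(T,\mu)+g^{-55/2}\,\mathbb E\,\mathsf{Reg}_{\mathscr A}(T,\mu').$$

**Theorem 6.1.** *For every $\mathcal D$ and every algorithm, $Z(\mathscr A)=O(\log g)\,\rho_{\mathscr A}(G_\Phi,T)$. If $\mathcal D$ is hiding, then every algorithm has $Z(\mathscr A)=\Omega(g^6/\log^3g)$.*

The proof is in Appendix B. It turns a learner that finds a cheap $Y$-arm into a query algorithm. A learner that finds none must either pay for decoys under $\mu$ or miss the optimal arm under $\mu'$.

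## 7 The complexity of $\rho^*$

Two more results are needed. Both are proved in Appendix C.

**Lemma 7.1.** *From a sufficiently long quantified Boolean formula $\psi$, one can construct in polynomial time a $(g,\beta)$-formula $\Phi$, with $\beta\ge|\psi|$ and $g=Q^{16}$, and a polynomial-time sampler for a distribution $\mathcal D$. If $\psi$ is true, then $\Phi$ is shallow. If $\psi$ is false, then $\mathcal D$ is hiding.*

**Lemma 7.2.** *In space polynomial in $K$ and $T$, one can approximate $1+\rho^*$ within a constant factor, and compute the actions of an algorithm with ratio $O(1+\rho^*)$ from polynomially many random bits and reward bits.*

**Proof of Theorem 3.1.** Apply Lemma 7.1 and build $G_\Phi$. Since $K\le g^{33}=\beta^{13728}$, we have $K^\delta\le\beta^{1/7}$. Put $\rho=g^6/\sqrt\beta$.

If $\psi$ is true, Theorem 5.1 gives $\rho^*=O(g^6\log^2g/\beta)\le\rho$. If $\psi$ is false, Theorem 6.1 gives $\rho^*=\Omega(g^6/\log^4g)\ge K^\delta\rho$. This proves PSPACE-hardness, and Lemma 7.2 gives membership.

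Now let $\mathscr A$ be an efficient algorithm as in part 2. If $\psi$ is true, then $Z(\mathscr A)=O(g^6\beta^{-6/7}\log^3g)\le\rho$. If $\psi$ is false, then $Z(\mathscr A)\ge3\rho$.

The instances $\mu$ and $\mu'$ can be sampled without knowing whether $\psi$ is true, and the required reward bits can be sampled with negligible error. The sum of the gaps in any run lies in $[0,T]$. Polynomially many simulations therefore estimate $Z(\mathscr A)$ to within $1$ with high probability, which decides $\psi$. Hence PSPACE = BPP.

Conversely, if PSPACE = BPP, each action in Lemma 7.2 can be computed in polynomial time with error probability $T^{-2}$. These errors add at most $1$ to the regret. ∎

## 8 Conclusion

The asymptotic, minimax and local minimax notions of optimality for feedback graphs all admit efficient algorithms, up to logarithmic factors and lower-order terms. We showed that the competitive notion does not, unless PSPACE = BPP.

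Three questions remain. First, we did not optimize $\delta$, and the true size of the computational gap is unknown. Second, the reduction uses a given horizon that is polynomial in $K$, so it does not settle the complexity of the worst ratio over all horizons. Third, both thresholds in the reduction are polynomial in $K$, so graphs with a bounded ratio may still be easy to recognize.

## A Regret upper bound proofs

We prove Theorem 5.1. Write $C=c^*+1/\Delta_{\min}$ and $r=g^6/\beta$. The goal is regret $O(\ell^2rC)$.

### A.1 Consequences of the linear program

Let $\bar\Delta_v=\max(\Delta_v,\Delta_{\min})$. Take an optimal solution $x$ of (LP1) and reset $x_{i^*}=\Delta_{\min}^{-2}$. Then $\sum_{w\in N_v}x_w\ge\bar\Delta_v^{-2}$ for every $v$, including $i^*$.

Put $c(S)=\sum_{v\in S}x_v\bar\Delta_v$, so that $c([K])=C$. Let $w(v)$ minimize $\bar\Delta$ over $N_v$. For every arm $v$,
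$$\frac1C\le\bar\Delta_{w(v)}\le c(N_v)\,\bar\Delta_v^2.\tag{1}$$

By (1), each isolated terminal contributes at least $1$ to $C$. Hence $C\ge g^{21}$.

For a pendant terminal $t$, (1) shows that $c(N_t)$ is at least the gap of its probe. (If $w(t)=t$, it gives $c(N_t)\ge1$.) These $g^{29}$ neighborhoods are disjoint, so some probe has gap at most $C/g^{29}$.

### A.2 Accounting

With probability at least $1-2KTe^{-\ell/2}\ge1-1/T$, every interval contains the corresponding mean. The complementary event contributes at most $1$ to the regret, so we assume that all intervals are valid. Then $i^*$ is always active. Once $v$ has been observed in a scan of precision $\epsilon$, we have at all later times
$$p_v\le\Delta_v+2\epsilon.\tag{2}$$

Steps 1 and 4(a) last $O(\ell^2\beta^2g^{22})=O(\ell^2rC)$ rounds. After Step 1,
$$\mu^*-L^*\le C/g^{29}+2\epsilon_4\le3C/g^{29},$$
and hence $\Delta_v\le p_v+3C/g^{29}$ for every arm.

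Define the *length* of a scan as $\epsilon^{-2}$. Define its *fee* as its length times the price of the arm when it is chosen. For Steps 2, 3 and 4(b), it suffices to show that
$$\text{total fee}=O(\ell rC),\qquad\text{total length}=O(\ell rg^{29}).\tag{3}$$
In particular, each block can afford a fee of $O(g^2/\beta)$ and a length of $O(g^{10}/\beta)$.

### A.3 Steps 2 and 3

In one block, Step 2 makes at most $2\beta b$ probe scans. Their total length is at most $2\beta b/\epsilon_3^2=2g^{10}/\beta$, and their total fee is at most $6g^2/\beta^2$. It also makes at most $\beta$ candidate scans, of total length at most $\beta^{11}g^4$ and total fee at most $3\beta\epsilon_3/\epsilon_2^2=3g^2/\beta$. All of this is affordable.

Let $\kappa=\beta^3g^{-4}$. Since $g\ge\beta^{26}$,
$$\kappa\le\epsilon_3,\qquad\kappa^3\le\epsilon_4,\qquad g^{25}\kappa^8<1.$$
Call a block $B$, probes included, *light* if $c(B)\le\kappa$ and $C\le g^{25}\kappa$. At most $C/\kappa$ blocks are not light.

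**Lemma A.1.** *After Step 2, every light block has an arm of $Y$ whose price remains at most $3\epsilon_2$.*

*Proof.* For every arm $v$ of the block other than a probe, (1) gives
$$\bar\Delta_{w(v)}\le\kappa\bar\Delta_v^2<\bar\Delta_v.\tag{4}$$

Fix a variable $z$ and let $v$ minimize $\bar\Delta$ on $V_z$. Applying (4) to $t_z$ gives $\bar\Delta_v\le\kappa$. Applying it to $v$ shows that $w(v)\notin V_z$ and $\bar\Delta_{w(v)}\le\kappa^3$.

If $w(v)$ were in $Y$, a further application would give $1/C\le\kappa^7$, which contradicts $C\kappa^7\le g^{25}\kappa^8<1$. So $v$ is a candidate and $w(v)$ is its probe.

By (2), this probe has price at most $3\epsilon_4$, so it is scanned if $z$ is queried. Afterwards $p_v\le\kappa+2\epsilon_3\le3\epsilon_3$. Thus every query is answered.

The tree ends at a clause $F$ that the answers falsify. For each $\lambda\in F$, an arm of $X_{\neg\lambda}$ has been scanned at precision $\epsilon_2$, and this scan observes all of $Y_{F,\lambda}$. By (4), one of these classes contains $w(t_F)$, whose gap is at most $\kappa\le\epsilon_2$. Now apply (2). ∎

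Step 3 has length at most $2/\epsilon_1^2=2\beta^4g^4$ per block. In a light block its fee is at most $6\epsilon_2/\epsilon_1^2=6g^2/\beta$. In any block its fee is at most $\sum_\epsilon8/\epsilon\le16/\epsilon_1$, so the remaining blocks contribute at most $16C/(\kappa\epsilon_1)=16rC$. This proves (3) for Steps 2 and 3.

After Step 3, every $Y$-arm $v$ satisfies
$$p_v\le2\Delta_v+2\epsilon_1,\qquad\text{and}\quad p_v\le2\epsilon_1\ \text{ if $v$ is active}.\tag{5}$$
If the loop finishes, this follows from (2) and $U_v-L_v\le2\epsilon_1$. If it exits at $\epsilon$, then all of $Y$ was observed at precision $2\epsilon$, and $8\epsilon<p_v\le\Delta_v+4\epsilon$. In that case $v$ is inactive and $\Delta_v>4\epsilon$, so (2) again gives (5).

### A.4 Step 4(b)

By induction, every active arm has $U_v-L_v\le4\epsilon$ at the start of phase $\epsilon$. Since $i^*$ is active, every active arm has $p_v\le4\epsilon$ and $\Delta_v\le8\epsilon$.

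Each group uses at most $b$ scans, so a phase has length at most $b\beta g^{29}\le rg^{29}$. There are $O(\ell)$ phases. It remains to bound the fee of one phase by $O(rC)$.

If $\Delta_{\min}>8\epsilon$, then only $i^*$ is active, its price is zero, and the fee is zero. We may therefore assume that $\bar\Delta_v\le8\epsilon$ for all active $v$.

For a group $S\subseteq V_z$, put $c_S=c(N(V_z))$. For other groups, put $c_S=c(N(S))$. Each arm is adjacent to at most four groups and at most one $V_z$, so $\sum_Sc_S=O(C)$. By (1),
$$\bar\Delta_{w(v)}\le64\epsilon^2c_S\qquad\text{for every active }v\in S.$$

Let $P_S$ be the total price of the arms chosen for an active group $S$. Every group is a clique, so $P_S\le4\epsilon$. If $S$ is a clique $Y$, then $P_S\le2\epsilon_1$ by (5). Otherwise one of four cases holds, where $v$ ranges over the active arms of $S$.

*Case 1: some $w(v)$ lies in $Y$.* This arm is adjacent to all of $S$. By (5), $P_S\le128\epsilon^2c_S+2\epsilon_1$.

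*Case 2: every $w(v)$ is a probe.* By (2), $P_S\le b(64\epsilon^2c_S+2\epsilon_4)\le64r\epsilon^2c_S+2\epsilon_1$.

*Case 3: $S=\{t\}$ lies in no $V_z$, and $w(t)=t$.* By (1), $c_S\ge1/(8\epsilon)$. Hence $P_S\le32\epsilon^2c_S$.

*Case 4: $S\subseteq V_z$ and some $w(v)$ lies in $V_z$.* Let $\mathcal M$ be the module of $S$, and let $\eta_{\mathcal M}$ be the minimum of $\bar\Delta$ over the arms of $\mathcal M$ outside the main clique. Applying (1) to $w(v)$ gives $\eta_{\mathcal M}\le c_S(64\epsilon^2c_S)^2$. By the AM–GM inequality,
$$\frac{P_S}{\epsilon^2}\le\frac4\epsilon\le32\Big(\frac{c_S^3}{\eta_{\mathcal M}}\Big)^{1/4}\le32r\Big(c_S+\frac1{r^4\eta_{\mathcal M}}\Big).$$

The arm attaining $\eta_{\mathcal M}$ has all its neighbors in $\mathcal M$, so (1) gives $1/\eta_{\mathcal M}\le\sqrt{C\,c(\mathcal M)}$. There are $g^6$ modules, and each has at most $3g^{20}$ groups in Case 4. By Cauchy–Schwarz, the sum of $1/\eta_{\mathcal M}$ over these groups is at most $3g^{23}C\le3r^4C$.

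Summing over the at most $\beta g^{29}\epsilon^2$ active groups, the fee of the phase is
$$\sum_S\frac{P_S}{\epsilon^2}\le O(rC)+2\epsilon_1\beta g^{29}=O(rC)+2rg^{21}=O(rC).$$
This completes the proof of (3).

### A.5 Step 5

If all phases finish, then $i^*$ has been observed at precision $\epsilon_4$, and the final arm has gap at most $2\epsilon_4$.

Suppose instead that Step 4(a) occurs in phase $\epsilon$. More than $\beta g^{29}\epsilon^2>1$ groups are active, so $\Delta_{\min}\le8\epsilon$. For each active group, fix the arm $v$ that would be scanned. By (1), the values $\bar\Delta_{w(v)}$ sum to at most $64\epsilon^2\cdot4C$.

At least half of these values are therefore at most $512C/(\beta g^{29})$. Except with probability $2^{-\ell}\le1/T$, one of the corresponding arms $w(v)$ is observed at precision $\epsilon_4$.

Since $\epsilon_4\le C/(\beta g^{29})$, in both cases the final arm has gap at most $514C/(\beta g^{29})$. As $T\le g^{35}$, Step 5 contributes at most $514rC$. This proves Theorem 5.1. ∎

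## B Regret lower bound proofs

We prove Theorem 6.1.

### B.1 The benchmark on the two instances

For $\mu$, use the following allocation in each block:

- $g^3$ on each cheap $Y$-arm, which covers the clause terminals and the decoys in $Y$;
- $g^{16}$ on the probe of each cheap $Y$-arm;
- $4$ on each cheap $X$-arm, and $g^{10}$ on its probe;
- $g^4$ on every other probe of an $X$-arm.

Each item costs $O(g^{-4})$ per block. Add $g^{30}$ on one $X$-probe per module, $4$ on each extra probe and isolated terminal, and $g^{42}$ on the optimal arm. The result is feasible for (LP1), so $c^*+1/\Delta_{\min}=O(g^{21})$.

Under $\mu'$, we have $\Delta_{\min}=g^{-3/2}$, and all candidates and probes have gap at most $2g^{-3/2}$. Put $g^3$ on one candidate adjacent to each variable or clause terminal, and on one arm of each probe clique. Add $4$ on each extra probe and isolated terminal. This is feasible and gives $c^*+1/\Delta_{\min}=O(g^{55/2})$.

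These two bounds prove the first claim of the theorem. From now on, $\mathcal D$ is hiding.

### B.2 Four outcomes in a block

Run $\mathscr A$ on $\mu$ and fix a block, with assignment $\sigma$. Let $\tau=\lfloor g^4/\log^2g\rfloor$. We use three terms.

- A play of a terminal or decoy of the block is *costly*. It incurs regret at least $g^{-2}$.
- A candidate is *opened* when it is first played or when its probe is played for the $\tau$-th time, whichever comes first.
- The *key* arms are the cheap $Y$-arms, and the cheap $X$-arms whose variable occurs in a clause falsified by $\sigma$.

If two distinct cheap arms are adjacent, both are key. Indeed, no two cheap $X$-arms are adjacent. A cheap arm of $Y_{F,\lambda}$ has a cheap $X$-neighbor only if $\lambda$ is false, and then $F$ is falsified.

The *critical round* is the first round whose play does one of the following:

(i) it is the $\tau$-th costly play;

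(ii) it brings the number of plays in the block above $10T/g^{25}$;

(iii) it opens a key arm.

Outcome (iv) is that there is no critical round. Up to and including the critical round, the number of candidates opened in the block is at most
$$k_0:=\Big\lceil\tau+g+1+\frac{10T/g^{25}+1}{\tau}\Big\rceil=O\Big(\frac{g^6}{\log g}\Big).$$

Before the critical round, an unopened cheap arm is observed only through costly plays or through its probe. It is therefore observed fewer than $2\tau$ times.

**Lemma B.1.** *Outcome (iii) has probability at most $1/10+o(1)$.*

*Proof.* Give each arm a sequence of rewards, whose $j$-th entry is revealed at its $j$-th observation. Call the first $2\tau$ entries of each candidate in the block *early*.

*Making the early entries independent of $\sigma$.* Let $\Lambda_v$ be the likelihood ratio of the early entries of $v$, comparing the cheap mean of its type with the decoy mean. Under the decoy mean, $\log\Lambda_v$ is Gaussian with mean $-s/2$ and variance $s$, for some $s\le2/\log^2g$. In particular, $\mathbb E\Lambda_v=1$ and $\operatorname{Var}\Lambda_v\le1$.

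Consider a modified law. Draw all early entries with the decoy mean. Then, independently in every class, *mark* one arm with probability proportional to $\Lambda_v$. The marked arms of the selected classes are the cheap arms, and later entries have the corresponding means.

For a selected class of $n$ arms, consider the joint density of the cheap arm $v$ and the early entries, relative to the decoy law. It is $\Lambda_v/n$ under the true law and $\Lambda_v/\sum_w\Lambda_w$ under the modified law. The total variation distance is
$$\tfrac12\,\mathbb E\Big|\tfrac1n\sum_w\Lambda_w-1\Big|\le n^{-1/2}.$$

There are $2g$ selected classes, each with at least $b\ge g^5$ arms. We may therefore use the modified law at a cost of $o(1)$ in probability.

By Gaussian tail bounds, all $\Lambda_v$ lie in $[1/2,2]$ with probability $1-o(1)$. Condition on early entries for which this holds. The marks are now independent of each other and of $\sigma$.

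*A query algorithm.* Generate the marks, the later noise, the rest of the graph and the coins of $\mathscr A$. Simulate $\mathscr A$, treating each candidate of the block as a decoy until it is known to be cheap. When a marked arm of $X_\lambda$ is opened, query the variable of $\lambda$ to learn whether that arm is cheap. Stop after $k_0$ openings or $T$ rounds.

Before the critical round, unopened cheap arms reveal only early entries. By induction, the simulated and actual runs make the same openings up to and including that round. So (iii) implies that the simulation opens a marked $Y$-arm or queries a variable of a falsified clause.

The simulation never uses the marks in $Y$, and each $Y$-arm is marked with probability at most $4/g^6$. The first event thus has probability at most $4k_0/g^6=o(1)$.

It remains to count the queries. At most $2k_0/b$ classes $X_\lambda$ reach $b/2$ opened arms. Suppose a class has fewer opened arms than that, none of them marked. Then the next arm opened in it is marked with conditional probability at most $8/b$.

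The expected number of queries is therefore at most $10k_0/b=O(Q/\log g)$. By Markov's inequality, stopping after $Q$ queries changes probabilities by $o(1)$. Since $\mathcal D$ is hiding, the second event has probability at most $1/10+o(1)$. ∎

### B.3 Completing the proof

Outcome (ii) occurs in at most a tenth of the blocks. Hence, on average over the blocks, either (i) or (iv) has probability at least $3/8$.

In the first case,
$$\mathbb E\,\mathsf{Reg}(T,\mu)\ge\tfrac38\,g^{25}\,\tau\,g^{-2}=\Omega(g^{27}/\log^2g).$$

Consider the second case. Under (iv), only costly plays observe the clause terminals of the block, and each play observes at most one of them. At least half of these terminals are thus observed at most $2\tau/g$ times. So the terminal raised in $\mu'$ is, under $\mu$, observed at most $2\tau/g$ times with probability at least $3/16$.

This event depends on that terminal's rewards only through the first $\lfloor2\tau/g\rfloor$ entries. Raising their mean by $2g^{-3/2}$ gives a KL divergence of at most $4\tau/g^4=o(1)$. By Pinsker's inequality, the event has probability at least $1/6$ under $\mu'$. Hence
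$$\mathbb E\,\mathsf{Reg}(T,\mu')\ge\tfrac16(T-2\tau/g)\,g^{-3/2}=\Omega(g^{67/2}/\log^3g).$$

In both cases, $Z(\mathscr A)=\Omega(g^6/\log^3g)$. ∎

## C Complexity proofs

### C.1 Proof of Lemma 7.1

We use IP = PSPACE in the following form.

**Theorem C.1** (Shamir, 1992; Shen, 1992). *From a quantified Boolean formula $\psi$ of length $n$, one can compute in polynomial time integers $R,k\le\mathrm{poly}(n)$ and a CNF $\Psi$ on transcripts. A transcript has $R$ rounds, each consisting of a $k$-bit message followed by a $k$-bit challenge.*

- *If $\psi$ is true, a prover can choose each message from the preceding transcript so that $\Psi$ holds for all challenges.*
- *If $\psi$ is false, there is a set of "doomed" prefixes, each made of whole rounds, that contains the empty prefix and no full transcript satisfying $\Psi$. A doomed prefix, extended by any message and a uniform challenge, remains doomed with probability at least $1-2^{-n}$.*

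This is the usual protocol over a large field of characteristic two. A prefix is doomed when a check has failed or the current claim is false. Canetti et al. (2019) call this property round-by-round soundness. The verifier becomes a CNF once the prover supplies its wire values in an additional round.

We generate the challenges by a hash chain, as in the Fiat–Shamir analysis of Ben-Sasson et al. (2016). We verify the transcript in repeated passes with little memory, in the spirit of Condon (1991).

**A machine with few states.** Let $M$ be a power of two. A *table* has entries
$$\mathsf{Tab}(j,h,y)\in[M]\times\{0,1\}^k,\qquad j\in[Rk],\ h\in[M],\ y\in\{0,1\}.$$
A string $y_1\cdots y_{Rk}$ of message bits defines a *chain* by $h_0=1$ and $(h_j,\zeta_j)=\mathsf{Tab}(j,h_{j-1},y_j)$. We call $h_j$ a *hash*. The string also defines a transcript, whose $i$-th challenge is $\zeta_{ik}$.

The machine makes one pass for each clause of $\Psi$. In a pass, it receives message bits one at a time, follows their chain, and reads each challenge bit by bit. It checks that the transcript satisfies the current clause and that the final hash equals that of the first pass. If all checks succeed, it ends in an accepting state $s_*$. Otherwise it ends in a rejecting state.

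The machine stores a step counter, the current table address, the final hash of the first pass, and one bit for the clause. In each step it receives a *move* in $\{0,1\}$, which it may ignore, and reads at most $\log_2M$ bits of one entry. It takes at most $H=\mathrm{poly}(n)$ steps, where $H$ does not depend on $M$, and it has $O(HM^2)$ states. Call the initial state $s_0$.

Let $\beta$ be the least power of $4$ with $\beta\ge\max(H,n)^2$. Set $Q=\beta^{26}$, $M=Q^3$ and $g=Q^{16}$.

**The formula.** The variables of $\Phi$ are the table bits and, for each state $s$ and *location* $a\in[M]$, a bit $\mathsf{on}(s,a)$ and two pointers $\mathsf{ptr}(s,a,0),\mathsf{ptr}(s,a,1)\in[M]$ written in binary.

The clauses are $\mathsf{on}(s_0,1)$, the clauses $\neg\mathsf{on}(s_*,a)$ for all $a$, and the implications
$$\mathsf{on}(s,a)\ \wedge\ [\text{the bits read from $s$ on move $y$ equal }e]\ \wedge\ [\mathsf{ptr}(s,a,y)=a']\ \Longrightarrow\ \mathsf{on}(s',a').$$
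There is one implication for each non-final $s$ and each $a,y,e,a'$, where $s'$ is the resulting state.

The width is $O(\log M)\le\beta$. There are $O(HM^5)\le g$ variables and clauses. We pad to exactly $g$ of each with unused variables and copies of $\mathsf{on}(s_0,1)$.

**The distribution.** Draw the table uniformly. Put $a_{s_0}=1$, and draw an independent uniform location $a_s$ for every other state. Set $\mathsf{on}(s,a_s)=1$. For non-final $s$, let $\mathsf{ptr}(s,a_s,y)$ be the location of the successor of $s$ under move $y$. Set all remaining variables to zero.

This defines $\mathcal D$. The only falsified clause is $\neg\mathsf{on}(s_*,a_{s_*})$.

**If $\psi$ is true.** The tree queries $\mathsf{on}(s_0,1)$ and then follows the machine. It uses the prover's strategy in the first pass and repeats the same messages in later passes. At each step it queries the table bits read, the pointer, and the next $\mathsf{on}$ bit.

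An $\mathsf{on}$ bit equal to zero exhibits a falsified clause. If there is none, the tree reaches $s_*$, whatever the table is, and finds a falsified clause there. The depth is $O(H\log M)\le\beta$, so $\Phi$ is shallow.

**If $\psi$ is false.** Consider an algorithm making at most $Q$ queries. We answer them while maintaining a set of *reached* states, initially $\{s_0\}$.

- For a table bit, read its whole entry and answer truthfully.
- For a variable indexed by $(s,a)$ with $s$ reached and $a=a_s$, read the at most two entries that $s$ consults. Declare the successors of $s$ reached, and answer truthfully.
- For any other variable, answer zero.

This procedure does not use $a_s$ until $s$ is reached. So, except with probability $Q/M$, no query is indexed by $(s,a_s)$ while $s$ is unreached. In that case all answers are correct, and a query to the falsified clause implies that $s_*$ has been reached. The at most $2Q$ entries read then contain an accepting run.

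Call a newly read entry *bad* if its output hash equals its own hash argument, or the hash argument or output of an earlier entry. A bad entry occurs with probability at most $8Q^2/M$. Suppose that none occurs. Then the chains among the entries read have two properties.

- Distinct strings of the same length end in distinct hashes. Otherwise, the last step at which their addresses differ gives two entries with the same output hash.
- The entries of each chain were first read in order. Otherwise, some output hash equals an earlier argument.

By the first property, all passes of an accepting run use the same string. Its transcript satisfies $\Psi$, so some round $i$ turns a doomed prefix into one that is not doomed.

Consider the moment when entry $ik$ of this chain was first read. By the two properties, its address and the entries read earlier determined the doomed prefix and the $i$-th message uniquely. The challenge in this entry was fresh and uniform. Each read has conditional probability at most $2^{-n}$ of ending a doomed prefix in this way.

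The algorithm therefore queries the falsified clause with probability at most
$$Q/M+8Q^2/M+2Q\,2^{-n}.$$
Since $M=Q^3$ and $n\le Q\le\mathrm{poly}(n)$, this is less than $1/10$ for large $n$. So $\mathcal D$ is hiding. ∎

### C.2 Proof of Lemma 7.2

We run multiplicative weights in parallel, as in Jain et al. (2011). Let $\xi=(KT)^{-4}$.

**Reduction to a finite game.** Instances with $\Delta_{\min}<1/T$ have ratio at most $1$ under every algorithm. For any other instance, round the means to multiples of $\xi$. This changes the denominator of the ratio by at most a constant factor. It changes the law of all $KT$ rewards by $O(\xi\sqrt{KT})$ in total variation, and the regret by $O(1)$. Let $\mathcal I$ be the set of instances on this grid. Then $\log|\mathcal I|$ is polynomial.

Next, clip the rewards to $[-KT,KT]$ and round them down to multiples of $\xi$. Adding uniform noise from $[0,\xi)$ recovers the law of each reward up to total variation $O(\xi)$. Restricting algorithms to rounded rewards therefore costs $O(1)$ regret.

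Consider the zero-sum game between deterministic algorithms on rounded rewards and instances in $\mathcal I$. Its payoff is the regret divided by $c^*\log T+1/\Delta_{\min}$, which lies in $[0,T]$. If $\nu$ is the value of this game, then $1+\nu=\Theta(1+\rho^*)$.

**Solving the game.** Run multiplicative weights on $\mathcal I$ for $O(T^2\log|\mathcal I|)$ iterations, answering each distribution with a best response up to additive error $1/4$. The uniform mixture of these responses has worst-case payoff in $[\nu,\nu+1]$ (Freund and Schapire, 1999).

A best response and its payoffs are computed by backward induction on the tree of histories, using unnormalized probabilities. This tree has depth $T$ and exponential size. Each level needs only arithmetic, sums of exponentially many terms, and minima over $K$ actions. Polynomially many bits of precision suffice.

Each iteration, and hence the whole computation, is thus carried out by a uniform circuit of exponential size and polynomial depth. Any output bit of such a circuit can be computed in polynomial space (Borodin, 1977). The outputs include the worst-case payoff of the mixture and the action of each response after each history. ∎
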